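# Weisfeiler–Lehman without a Horizon: Universality of Event-Based Graph Neural Networks with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Neural Networks (GNNs) for dynamic graphs are known to be universal approximators up to a dynamic Weisfeiler–Lehman (1–WL) equivalence. The known proofs store the whole history of a node in its state. They therefore fix a time horizon, and the precision they need grows with it. Deployed models have fixed precision and read event streams of unbounded length. In this paper, we determine exactly what event-based GNNs compute under these conditions. A dynamic system on at most $N$ nodes is realized for all time by such a GNN with finite node memory if and only if it is finite-state and preserves the 1–WL equivalence of event streams. No node identifiers or randomness are needed, although finite memory cannot simulate the 1–WL test itself. The result extends Zielonka's theorem on asynchronous automata to anonymous processes with pairwise interactions. We deduce an approximation theorem for real-valued systems that holds in probability for all times simultaneously. Finally, we show that time invariance is essential: both theorems fail for the equivalence that refers to a global clock.

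## 1 Introduction

Transactions, messages and contacts are relational data that arrive as streams of events. Event-based GNNs such as JODIE [5] and TGN [4] keep a memory vector at every node and update the memories of the nodes involved in each event. These models are meant to run indefinitely.

The expressive power of static GNNs is well understood. They distinguish the same nodes as the 1–WL test [6, 7], and they approximate in probability all measurable functions of unfolding trees [8]. Beddar-Wiesing et al. [1] carried this theory over to finite sequences of snapshots. They asked for a continuous-time theory, and whether its equivalence should be time-invariant. The survey [3] lists universal approximation for event-based models as an open challenge.

The approximation theorem of [1] and its continuous-time version [2] rest on an injective coding of the history of a node. With a fixed number of bits, such a coding exists only up to a fixed horizon. Beyond it, a node must forget. Two nodes with different histories then reach the same state, and a third node cannot tell which of them it met before. It is thus unclear whether the 1–WL test still describes what the model can compute.

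We show that it does. The main contributions are the following.

- We characterize event-based GNNs with finite memory on streams of unbounded length (Thm. 5.1.1). If a finite-state observer who sees all events and all node names can compute a function, and the function preserves the 1–WL equivalence, then the anonymous nodes can compute it too, exactly and without delay.
- We show that it is decidable whether a finite-state system preserves the equivalence. If it does, a noise-tolerant network with state dimension one realizes it (Cor. 5.1.2 and Thm. 5.1.3).
- We prove universal approximation in probability, over an infinite horizon, for real-valued systems that a finite-state observer can approximate (Thm. 5.2.1).
- We show that the equivalence with a global clock admits no such theorems. An eight-state system that preserves it needs node memory linear in the horizon (Thm. 5.3.1).

Section 2 reviews related work, and Section 3 fixes the model. Section 4 introduces the unfolding trees and two structural lemmas. Section 5 presents the approximation results, and Section 6 concludes. The longer proofs are in Appendix A.

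## 2 Related Work

Temporal WL tests and comparisons of architectures appear in [9, 10, 11]. In [12], an isomorphism notion is proposed that retains the causal order of events and discards their timestamps. These works concern the separation of finite inputs. The approximation theorems of [1, 2] assume finitely many timestamps and apply a static GNN to the whole current graph at each of them.

Infinite-horizon results are known for a single recurrent network, for fading-memory targets [13] and for finite automata [14]. There, one network reads the entire input.

The closest result is Zielonka's theorem [15]. It distributes a finite automaton over processes, provided that the order of independent events is irrelevant. Its constructions [15, 16] give every process its own program and tell it the name of its partner. A GNN has neither. We use Zielonka's theorem as an ingredient. Our time stamps and the recursion in Lem. A.5.1 adapt ideas from [16] and from the gossip automaton of Mukund and Sohoni [17].

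Unfoldings and coverings are the classical tools for anonymous networks [19], and history trees play this role in anonymous dynamic networks [20]. Finite-state anonymous agents are studied as population protocols [21], usually with the goal of eventually computing a function of the initial inputs. To our knowledge, no anonymous version of Zielonka's theorem was known.

Our statement resembles the characterizations of bisimulation-invariant regular properties in [22, 23]. Those assume invariance on structures of all sizes. Here, the target is only given on $N$ nodes, and unfolding a stream leaves this domain.

## 3 Notation and Preliminaries

| Notation | Meaning |
|---|---|
| $[N]$ | the set $\{1,\dots,N\}$ |
| $\Pi$, $n$ | finite set of initial node colors, and its size |
| $\Sigma_1$, $\Sigma_2$ | attribute sets of node events and edge events |
| $()$ | empty word |
| $\perp$ | undefined |

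**Definition 3.1 (Event-Based Dynamic Graph).** A *start graph* is a pair $G=(V,\alpha)$ with $V\subseteq[N]$ and $\alpha:V\to\Pi$. A *node event* is a pair $(v,b)$ with $b\in\Sigma_1$. An *edge event* is a triple $(u,v,a)$ with $u\ne v$ and $a\in\Sigma_2$. A *stream* is any finite sequence of events. A *domain* $\mathcal G$ is a set of start graphs, and is therefore finite.

Each $a\in\Sigma_2$ carries a tag *out*, *in* or *none*, and $\bar a$ arises from $a$ by exchanging *out* and *in*. We identify $(u,v,a)$ with $(v,u,\bar a)$ and call the event *directed* if $a\neq\bar a$. The tag of $u$ in this event is the tag of $a$. In a node event, the tag is *none*.

The sets $\Sigma_1,\Sigma_2$ are arbitrary. They can describe insertions, deletions and real-valued attributes.

**Definition 3.2 (EGNN).** An *event-based GNN* starts with memories $\mathbf q_v=\mathrm{INIT}(\alpha(v))$ and processes events by
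$$\mathbf q_v\leftarrow \mathrm{UPD}(\mathbf q_v,b),\qquad(\mathbf q_u,\mathbf q_v)\leftarrow\big(\mathrm{UPD}(\mathbf q_u,a,\mathbf q_v),\ \mathrm{UPD}(\mathbf q_v,\bar a,\mathbf q_u)\big).$$
Its output after the stream $w$ is $\varphi(G,w,v)=\mathrm{READOUT}(\mathbf q_v)$. It has *finite memory* if the memories range over a finite set.

This is the memory module of [4]. Every implementation in fixed precision has finite memory.

**Definition 3.3 (Dynamic System).** A *dynamic system* on $\mathcal G$ assigns a value $f(G,w,v)\in\mathbb R^m$ to every $G\in\mathcal G$, stream $w$ and node $v$. It is *finite-state* if, for every $G$, a machine with finitely many states reads $w$ and outputs $(f(G,w,v))_{v\in V}$. This machine sees all events and the names of their participants.

The *causal order* of a stream is generated by putting $e<e'$ whenever $e$ occurs before $e'$ and they share a participant. An *ideal* is a downward closed set of events. A *reordering* lists the same events in any order compatible with the causal order.

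We use three known results. The first two concern a finite alphabet of events.

**Theorem 3.4 (Zielonka [15]).** Let $\mathcal K$ be a regular set of streams that is closed under reordering. Then one can give each node a finite state set and an initial state, and each event a deterministic map on the state tuples of its participants, such that the final states of all nodes together determine membership in $\mathcal K$.

**Theorem 3.5 (Ochmański [18]).** For every regular set $\mathcal K$, the streams whose lexicographically least reordering lies in $\mathcal K$ form a regular set.

**Theorem 3.6 (Higman [24]).** In every infinite sequence of words over a finite alphabet, some word is a subsequence of a later one.

## 4 Weisfeiler–Lehman and Unfolding Trees

### 4.1 Equivalence for Event Streams

**Definition 4.1.1 (Causal Unfolding Tree).** The ordered tree $\mathbf T_v(w)$ is initially the leaf $\alpha(v)$. A node event $(v,b)$ replaces $\mathbf T_v$ by $b(\mathbf T_v)$. An edge event $(u,v,a)$ replaces $\mathbf T_u,\mathbf T_v$ by $a(\mathbf T_u,\mathbf T_v)$ and $\bar a(\mathbf T_v,\mathbf T_u)$.

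The *1–WL test for event streams* is the recursion of Def. 3.2 with an injective hash function in place of INIT and UPD. By induction, two nodes receive the same hash exactly when their trees are equal. Reordering a stream does not change the trees, so this equivalence is time-invariant.

**Definition 4.1.2.** A system $f$ *preserves the unfolding equivalence* if $\mathbf T_v(w)=\mathbf T_{v'}(w')$ implies $f(G,w,v)=f(G',w',v')$, for all streams $w,w'$ on $G,G'\in\mathcal G$.

### 4.2 Unfolding Trees under Finite Memory

In this subsection, $\Sigma_1$ and $\Sigma_2$ are finite. The *color* of a tree is its leftmost leaf. We write $s\preceq t$ if $s$ is reached from $t$ by taking the first child zero or more times.

An *automaton* $A$ is a finite-memory EGNN without readout. Equivalently, it is a finite bottom-up tree automaton, and $A(t)$ denotes its state on $t$. We assume that this state always records the color of $t$ and whether $t$ is a leaf. We say that $A$ *refines* $B$ if $A(t)$ determines $B(t)$.

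**Definition 4.2.1 (Pointers and Agreement).** Let $t$ have color $q$, and let $a(x,y)\preceq t$ be the largest tree for which $y$ has color $r$. We put $t\cdot r=\bar a(y,x)$, and $t\cdot r=\perp$ if there is no such tree. The notation extends to $t\cdot\pi$ for words $\pi\in\Pi^*$.

Let $d$ be a function on trees, with $d(\perp)=\perp$. Trees $s,t$ of colors $q,r$ *agree modulo $d$* if
$$d(s\cdot r)=d(t\cdot qr)\quad\text{and}\quad d(t\cdot q)=d(s\cdot rq).$$
They *agree exactly* if this holds for the identity. In that case, either equation implies the other.

Thus $s\cdot r$ and $s\cdot rq$ are the two trees produced at the last meeting of $s$ with color $r$. Agreement says that $s$ and $t$ describe this meeting in the same way.

We write $d^{[k]}(t)=(d(t\cdot\pi))_{|\pi|\le k}$. If $A$ is an automaton, so is $A^{[k]}$. Indeed, $a(x,y)\cdot\pi$ equals $a(x,y)$, $\bar a(y,x)$, $x\cdot\pi'$ or $y\cdot\pi'$ for a suffix $\pi'$ of $\pi$, and the colors of $x,y$ decide which.

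**Definition 4.2.2 (Plain Trees and Wirings).** A *quotient stream* is a stream on the node set $\Pi$, with one node of each color. It may also contain *loops* $(p,p,a)$ with $a=\bar a$, which replace the tree $t$ of $p$ by $a(t,t)$. A tree is *plain* if it occurs in a quotient stream.

A *wiring* of $(V,\alpha)$ is an undirected graph $H$ on $V$, possibly with loops, in which every node has at most one neighbor of each color. An *$H$-stream* uses only the edges and loops of $H$ for its edge events. Trees $t_v$ of colors $\alpha(v)$ *fit* $H$ (exactly, or modulo $d$) if neighbors agree in that sense and $v$ has a neighbor of color $r$ whenever $t_v\cdot r\ne\perp$.

At any time in a quotient stream, any two current trees agree exactly, and each agrees exactly with itself.

**Lemma 4.2.3 (Realization).** Plain trees that fit $H$ exactly are the final trees of some $H$-stream.

The proof is given in Apx. A.1. The next lemma turns agreement in finite memory into exact agreement.

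**Lemma 4.2.4 (Gluing).** For every automaton $B$ and every $k$, there is an automaton $A$ refining $B$ with the following property. For all plain trees $t_1,\dots,t_k$, there are plain trees $t_1^*,\dots,t_k^*$ such that $B(t_i^*)=B(t_i)$, and $t_i^*,t_j^*$ agree exactly whenever $t_i,t_j$ agree modulo $A$.

The proof is given in Apx. A.4.

## 5 Approximation Capability of Event-Based GNNs

### 5.1 GNNs for Finite-State Systems

**Theorem 5.1.1 (Universality without a Horizon).** A dynamic system $f$ on $\mathcal G$ is the output function of a finite-memory EGNN if and only if it is finite-state and preserves the unfolding equivalence.

The proof is given in Apx. A.5. The nodes act as if their colors were unique names, and they run a finite consistency check at every event. As long as the check succeeds, confusing two nodes of the same color is harmless: by Lem. 4.2.4, there is an equivalent stream in which the confused histories are truly equal. If the check fails, some color class has split. The nodes then restart, with their current states as new colors. Colors can be refined at most $N-1$ times, so finite memory suffices.

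**Corollary 5.1.2 (Decidability).** For finite attribute sets, it is decidable whether a given finite-state system preserves the unfolding equivalence. If it does, an EGNN that realizes it can be computed.

*Proof.* Search in parallel for two streams that violate Def. 4.1.2 and for a finite-memory EGNN that realizes $f$. A candidate EGNN is checked by reachability in a finite product machine. By Thm. 5.1.1, exactly one search succeeds. ∎

**Theorem 5.1.3 (Realization by Neural Networks).** Let the attribute sets be finite subsets of $\mathbb R^k$, and let $f$ be finite-state and preserve the unfolding equivalence. Then an EGNN with ReLU components and bounded memories $\mathbf q_v\in\mathbb R$ computes $f$ on all streams, even if every update is perturbed by up to $1/8$. For components from any class that approximates continuous functions uniformly on compact sets, the same holds up to any prescribed output error.

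*Proof.* We use a stable encoding of automata in the spirit of [14]. Number the states of the EGNN of Thm. 5.1.1 by $1,\dots,M$. Let $\rho$ be continuous and piecewise linear, with $\rho=i$ on $[i-\frac14,i+\frac14]$. Apply $\rho$ to the memory inputs, and interpolate the finite tables of UPD and READOUT by ReLU networks. An approximation error of $1/8$ and a perturbation of $1/8$ leave each memory within $1/4$ of the correct integer. Hence errors do not accumulate. ∎

### 5.2 GNNs for Real-Valued Systems

We call $f$ *trackable* if, for every $\eta>0$, there is a finite-state system $g$ with measurable transitions and $\|f-g\|\le\eta$ everywhere. The system $g$ need not preserve any equivalence. Trackability is necessary for uniform approximation by any model of fixed size and precision, even a centralized one.

**Theorem 5.2.1 (Universal Approximation Theorem by EGNN).** Let $f$ be trackable and preserve the unfolding equivalence. Let $P$ be a probability measure on pairs of a start graph $G\in\mathcal G$ and an infinite event sequence $e_1e_2\dots$, and let $\varepsilon,\lambda>0$. Then there is a finite-memory EGNN $\varphi$ such that, with probability at least $1-\lambda$,
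$$\sup_{\tau\ge0}\ \max_{v\in V}\ \|f(G,e_1\dots e_\tau,v)-\varphi(G,e_1\dots e_\tau,v)\|\le\varepsilon .$$

The proof is given in Apx. A.6.

### 5.3 The Role of Time Invariance

The alternative to time invariance considered in [1] is to write timestamps into the unfolding trees. Let the $\tau$-th event carry the timestamp $\tau$, and call the resulting trees *clocked*. A *clocked EGNN* may read these timestamps.

**Theorem 5.3.1 (Failure with a Global Clock).** There is an eight-state system on two nodes, with values in $\{0,1\}$, that is a function of the clocked unfolding tree and has the following properties.

1. For every $T$, there is a distribution on streams of length $2T+1$ on which every clocked EGNN with $b$ bits of memory per node is correct with probability at most $\frac12+\frac12\,2^{(b-T)/2}$.
2. There is a distribution on infinite streams on which every clocked finite-memory EGNN almost surely makes an error of at least $\frac12$.

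The proof is given in Apx. A.7.

### 5.4 Discussion

- With pairwise distinct colors, Thm. 5.1.1 is the local form of Zielonka's theorem for events with at most two participants. The new content lies in repeated colors, including the case of indistinguishable nodes.
- The hypotheses can be checked without designing a message-passing scheme. For example, let one node be a uniquely colored source of information, and let $f$ be the parity of the number of edge events in the causal past of $v$ that involve an informed node. The unfolding tree repeats an event once for every causal path to $v$. However, a tree containing the source is held by only one node, so $f$ preserves the equivalence. An observer needs one parity bit for each set of nodes that know an event, so $f$ is finite-state.
- The theorem requires $f$ to be defined on all streams. Thm. 5.3.1 shows that this matters, because increasing timestamps forbid reordering. Time information may still be used as an ordinary attribute whenever the hypotheses hold on all streams.
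- The memory is independent of the horizon, but the proof gives no useful bound in terms of $N$ and $f$. Lem. 4.2.4 is proved by compactness.
- The equivalence of Def. 4.1.2 differs from the snapshot equivalence of [1]. Models that also store neighbor lists or process whole snapshots are outside Def. 3.2.

## 6 Conclusion and Future Work

For event-based GNNs on boundedly many nodes, the 1–WL equivalence is the only restriction beyond those of a centralized finite-state observer. This remains true with fixed precision and unbounded time. It fails for the clocked equivalence, which gives a mathematical reason to prefer the time-invariant notion.

Three questions remain open. The first is the amount of memory that anonymity costs. The second is whether Thm. 5.2.1 holds uniformly over all streams; we have shown this only for finite-state systems. The third is the extension to events with more than two participants.

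## A Appendix

The attribute sets are finite in A.1–A.4.

### A.1 Proof of Lem. 4.2.3

We use induction on the total size. If all trees are leaves, take the empty stream. Otherwise, let $t_v$ be a largest tree, of color $q$.

If $t_v=b(x)$, replace it by $x$, apply the induction hypothesis, and append $(v,b)$.

If $t_v=a(x,y)$ with $y$ of color $r$, let $u$ be the neighbor of $v$ of color $r$. Then $\bar a(y,x)=t_v\cdot r=t_u\cdot qr\preceq t_u$. By maximality, $t_u=\bar a(y,x)$. If $u=v$, this gives $x=y$ and $a=\bar a$. Replace $t_v,t_u$ by $x,y$. These trees are plain and agree exactly, since $a(x,y)$ is plain. Pointers to other colors are unchanged. Apply the induction hypothesis and append $(v,u,a)$. ∎

### A.2 Ideals of Quotient Streams

Fix a quotient stream. For an ideal $J$, let $J(p)$ be the tree of $p$ after the events of $J$. The trees of $p$ form a $\preceq$-chain, so union and intersection of ideals correspond to maximum and minimum.

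For a tree $t$ of the stream, let ${\downarrow}t$ be the smallest ideal containing the event that produces $t$. It is empty for a leaf. If $t$ has color $q$, then $t\cdot r$ is produced by the last $\{q,r\}$-event of ${\downarrow}t$. In particular, $t\cdot\pi\preceq({\downarrow}t)(p)$ whenever $t\cdot\pi$ has color $p$.

**Lemma A.2.1.** Let $t$ be plain.

(a) Each $({\downarrow}t)(p)$ is a leaf or equals $t\cdot\pi$ for some $|\pi|<n$.

(b) If $s=t\cdot\pi'$ and $t\cdot\pi\preceq s$, then $t\cdot\pi=s\cdot\pi''$ for some $|\pi''|<|\pi|+n$.

*Proof.* (a) Let $e$ be the last event of $p$ in ${\downarrow}t$. Take a causal chain from $e$ to the event producing $t$, and cut out repeated visits to a color. This gives distinct colors $p_0,\dots,p_k=p$, with $p_0$ the color of $t$, and events $e_1\ge\dots\ge e_k\ge e$, with $e_i$ between $p_{i-1}$ and $p_i$. By induction, $t\cdot p_1\dots p_i$ is produced by an event $\ge e_i$. Hence $t\cdot p_1\dots p_k$ is produced by $e$.

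(b) If ${\downarrow}t={\downarrow}s$, then $t$ is reached from $s$ by (a), and we append $\pi$. Otherwise, follow $\pi$ from $t$, and let $x\cdot r$ be the first tree on this path that is produced in ${\downarrow}s$. Let $q$ be the color of $x$. Then $({\downarrow}s)(q)\prec x$, and the last $\{q,r\}$-event of ${\downarrow}x$ lies in ${\downarrow}s$. Therefore $x\cdot r=({\downarrow}s)(q)\cdot r$. Apply (a) to $s$ and append the rest of $\pi$. ∎

### A.3 Bounded Time Stamps

Fix $L\ge1$. For any tree $t$ of color $q$, define
$$S_k(t,\pi)=\{t\cdot\pi\}\cup\bigcup_{r\in\Pi}S_{k-1}(t\cdot r,\,q\pi),$$
where $S_{-1}=\emptyset$ and undefined terms are omitted. Its elements have the form $t\cdot\pi'$ with $|\pi'|\le2k+|\pi|$. Put $S(t)=S_L(t,())$.

The *label* $\ell(t)$ of a leaf is $0$. If $t$ has first child $x$, then $\ell(t)$ is the least positive integer outside $\ell(S(x))$. Labels are bounded in terms of $n$ and $L$. Hence $\Lambda_L=\ell^{[2L]}$, together with the color, is an automaton.

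Let $d$ be a function on trees that determines $\ell$. A tree is *$d$-coherent* if $x,y$ agree modulo $d^{[2L]}$ for each of its subtrees $a(x,y)$.

**Lemma A.3.1.** For $p\in\Pi$, let $t_p$ be a $d$-coherent tree of color $p$. Suppose that $t_p,t_q$ agree modulo $d^{[2L]}$ for all $p,q$, including $p=q$. If $|\pi|\le L$ and $t_q\cdot\pi$ has color $p$, then $d(t_q\cdot\pi)\in d(S(t_p))$. Moreover, distinct elements of $d(S(t_p))$ have distinct labels.

*Proof.* Write $D_k(t,\pi)=d(S_k(t,\pi))$. For coherent trees and $k+|\pi|\le L$, we prove two claims by induction on $k$.

1. If $s,t$ have colors $q,r$ and agree modulo $d^{[2L]}$, then $D_{k-1}(t,q\pi)\subseteq D_k(s,\pi)$.
2. If $t$ has first child $x$, then $D_k(t,\pi)\subseteq D_k(x,\pi)\cup\{d(t\cdot\pi)\}$.

Both are trivial for $k=0$. Let $k\geq1$.

For claim 1, put $t'=t\cdot qr$. The tree $t''\cdot q\pi$ is the same for all $t'\preceq t''\preceq t$. Repeated use of claim 2 for $k-1$, followed by agreement, gives
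$$D_{k-1}(t,q\pi)\subseteq D_{k-1}(t',q\pi)=D_{k-1}(s\cdot r,q\pi)\subseteq D_k(s,\pi).$$
If $t'=\perp$, the same descent ends at a leaf and shows that the left side is empty.

Claim 2 is immediate for $t=b(x)$. Let $t=a(x,y)$, where $x,y$ have colors $q,r$. Only the term for $r$ changes in the union. By claim 2 for $k-1$ and claim 1 for $k$, this term satisfies
$$D_{k-1}(\bar a(y,x),q\pi)\subseteq D_{k-1}(y,q\pi)\cup\{d(t\cdot\pi)\}\subseteq D_k(x,\pi)\cup\{d(t\cdot\pi)\}.$$

Now let $\pi=p_1\dots p_k$. Claim 1 yields
$$d(t_q\cdot\pi)\in D_0(t_q,p_1\dots p_k)\subseteq D_1(t_{p_1},p_2\dots p_k)\subseteq\dots\subseteq D_k(t_p,())\subseteq d(S(t_p)).$$
By claim 2, $d(S(t))\subseteq d(S(x))\cup\{d(t)\}$, and the label of $t$ is new. The last assertion follows by induction along $\preceq$. ∎

Taking $d$ to be the identity and $t_p=({\downarrow}t)(p)$ gives the following.

**Corollary A.3.2.** Let $t$ be plain and $|\pi|,|\pi'|\le L$. If $t\cdot\pi$ and $t\cdot\pi'$ have the same color and label, they are equal.

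### A.4 Proof of Lem. 4.2.4

Suppose that the lemma fails. Enumerate all automata, and let $A_\nu$ be the product of $B$ with the first $\nu$ of them. For each $\nu$, there is a counterexample $t_1^\nu,\dots,t_k^\nu$ for $A_\nu$. By a diagonal argument, we pass to a subsequence along which each of the following is eventually constant:

- the state $A(t_i^\nu\cdot\pi)$, for every $A,i,\pi$;
- the truth value of $t_i^\nu\cdot\pi\preceq t_i^\nu\cdot\pi'$, for every $i,\pi,\pi'$;
- the set of pairs $(i,j)$ for which $t_i^\nu,t_j^\nu$ agree modulo $A_\nu$.

**Types.** If $t_i^\nu\cdot\pi$ is eventually defined, the *type* of $(i,\pi)$ is the family of its eventual states in all automata. Each leaf has a type as well. Let $\mathcal D_i$ consist of the leaf types and the types of all $(i,\pi)$.

Since $A^{[h]}$ is an automaton for every $A$ and $h$, the type $\xi$ of $(i,\pi)$ determines that of $(i,\pi\pi')$, independently of $i$. We denote it by $\xi\cdot\pi'$. For types of the same color, write $\xi\preceq\xi'$ if $\xi$ is the leaf type or $\xi=\xi'\cdot\pi$ for some $\pi$. Each $\mathcal D_i$ is closed under pointers and is downward closed.

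By Cor. A.3.2, applied for every $L$, the pairs $(i,\pi)$ and $(i,\pi')$ have the same type exactly when their trees are eventually equal. By Lem. A.2.1(b), the relation $\preceq$ on $\mathcal D_i$ is the eventual order of the trees. Thus the types of one color in $\mathcal D_i$ form a chain.

This chain has no infinite strictly increasing sequence. Indeed, ${\downarrow}(t\cdot p_1\dots p_h)$ arises from ${\downarrow}t$ by successively applying the maps
$$J\mapsto\text{the ideal generated by the last }\{p_{j-1},p_j\}\text{-event of }J,$$
where $p_0$ is the color of $t$, and the value is empty if there is no such event. These maps are monotone and send each ideal into itself. So if the sequence of color pairs of $\pi$ is a subsequence of that of $\pi'$, then ${\downarrow}(t\cdot\pi')\subseteq{\downarrow}(t\cdot\pi)$. Thm. 3.6 now excludes an infinite increasing sequence.

For $\emptyset\neq I\subseteq[k]$, we can therefore define $F_I(p)$ as the greatest type of color $p$ in $\bigcap_{i\in I}\mathcal D_i$. Let $F_I^-(p)$ be the greatest among the leaf type and the types $F_{I'}(p)$ with $I'\supsetneq I$.

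**Blocks.** From now on, only finitely many types are involved, namely the leaf types and the $F_I(p)\cdot\pi$ with $|\pi|\le n$. Fix $\nu$ so large that their equalities, order relations and $B$-states, and the set of agreeing pairs, have stabilized. We drop $\nu$ and put $W_i={\downarrow}t_i$. For $i\in I$, the types $F_I(p)$ and $F_I^-(p)$ name trees of $W_i$.

Let $J_I^i$ be the ideal of $W_i$ generated by the trees named $F_I(p)$, $p\in\Pi$. By Lem. A.2.1(a) and closure under pointers, the type of $J_I^i(p)$ lies in every $\mathcal D_j$ with $j\in I$. Hence $J_I^i(p)$ is the tree named $F_I(p)$. Downward closure gives
$$J_I^i\cap J_{I'}^i=J^i_{I\cup I'},\qquad J^i_{\{i\}}=W_i.$$

So every event of $W_i$ lies in $J_I^i$ for a unique largest $I\ni i$. Let $R_I^i$ be the block of events with this $I$. Fix one ordering of the nonempty subsets of $[k]$ by non-increasing size. Listing the blocks $R_I^i$ in this order is a reordering of $W_i$, and $R_I^i$ takes color $p$ from the tree named $F_I^-(p)$ to the tree named $F_I(p)$. Consequently, the following data do not depend on $i\in I$:

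- the colors that take part in $R_I^i$, namely those with $F_I^-(p)\ne F_I(p)$;
- their $B$-states before and after the block;
- whether the block contains a $\{q,r\}$-event, which holds exactly when $F_I^-(q)\cdot r\ne F_I(q)\cdot r$.

**Gluing.** For each $I$, choose one of the blocks $R_I^i$ and call it $R_I$. Let $W_i^*$ be the concatenation of the $R_I$ with $I\ni i$, in the fixed order. Let $t_i^*$ be its final tree of the color of $t_i$. Induction over the blocks gives $B(t_i^*)=B(t_i)$.

Suppose that $t_i,t_j$, of colors $q,r$, agree modulo $A_\nu$. This then holds for all large $\nu$, so $(i,r)$ and $(j,qr)$ have the same type or are both undefined. Hence all $\{q,r\}$-events of $W_i$ lie in $J^i_{\{i,j\}}$.

A block $R_I$ with $i\in I$ and $j\notin I$ therefore contains no $\{q,r\}$-event. It also shares no color with any later block $R_{I'}$ with $I'\supseteq\{i,j\}$, because $J^i_{\{i,j\}}$ is an ideal. Let $U$ be the concatenation of all $R_{I'}$ with $I'\supseteq\{i,j\}$. Then $W_i^*$ can be reordered to start with $U$ and to contain no $\{q,r\}$-event afterwards. The same holds for $W_j^*$. Thus
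$$t_i^*\cdot r=U(q)\cdot r=U(r)\cdot qr=t_j^*\cdot qr .$$
So the chosen tuple was not a counterexample, which is a contradiction. ∎

### A.5 Proof of Thm. 5.1.1

The conditions are necessary. The memory of a node is a function of its tree, and the tuple of all memories is the state of a finite machine.

For sufficiency, call two attributes equivalent if they have the same tag and cause the same transitions in the machines for $f$, for all choices of participants. There are finitely many classes. Choose representatives compatibly with $a\mapsto\bar a$. Replacing attributes by their representatives does not change $f$, and UPD can perform this replacement. So we may assume that the attribute sets are finite.

**Step 1: The automata.** For streams on $G$, write $w\equiv w'$ if $f(G,wz,v)=f(G,w'z,v)$ for all $z$ and $v$. There are finitely many classes, and each is regular. Streams with the same tuple of final trees are equivalent. In particular, each class is closed under reordering. By Thm. 3.4, there is a distributed machine on $V$ whose final states determine the class.

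For every $G\in\mathcal G$, loop-free wiring $H$ and node $v$, let the trees of color $\alpha(v)$ carry a state of $v$ in this machine. To update it at $a(x,y)$, assume that the partner is the $H$-neighbor $u$ of $v$ with the color of $y$, and use the state that $y$ carries for $(G,H,u)$. If there is no such neighbor, keep the state. Node events are simulated directly. On $H$-streams, this simulation is exact.

Put $L=5n$ and $\Lambda=\Lambda_L$. Let $B$ be the product of $\Lambda$ with all these simulations. Then:

> **(Z)** For a loop-free wiring $H$ of $G$, two $H$-streams with the same $B$-state at every node are $\equiv$-equivalent.

Let $A$ be given by Lem. 4.2.4 for $B$ and $k=2N$. Put
$$Z=A^{[2]},\qquad C=Z^{[2L+2]}.$$
The $Z$-states of two trees decide their agreement modulo $A$, and the $C$-states decide agreement modulo $Z^{[2L]}$. Choosing one plain tree per state and applying Lem. 4.2.4 gives:

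> **(M)** Let $X$ be a set of at most $2N$ $Z$-states of plain trees. To every tree $t$ with $Z(t)\in X$, one can assign a plain tree $\theta(t)$ that depends only on $Z(t)$, such that $B(\theta(t))=B(t)$ and trees that agree modulo $A$ are sent to trees that agree exactly.

Since $B$ records which pointers $t\cdot r$ are defined, $\theta$ sends a family that fits a wiring modulo $Z^{[2L]}$ to one that fits it exactly.

**Step 2: The check.** Consider an edge event with attribute $a$, input trees $x,y$ of colors $q,r$, and output trees $x^+,y^+$. It is *clean* if the following hold.

- **(C1)** The trees $x,y$ agree modulo $Z^{[2L]}$.
- **(C2)** If $q=r$, then $a=\bar a$ and $C(x)=C(y)$.
- **(C3)** Some quotient stream has final trees $x_*,y_*$ at $q,r$ with $\Lambda(x_*)=\Lambda(x)$ and $\Lambda(y_*)=\Lambda(y)$.
- **(C4)** Among the trees $s\cdot\pi$ with $s\in\{x,y,x^+,y^+\}$ and $|\pi|\le2n$, any two with the same color and label have the same $Z$-state.

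A node event is clean if (C3) and (C4) hold with the partner omitted. Cleanness is symmetric in the participants and depends only on the attribute and on their $C$-states. A stream is clean if all its events are.

**Lemma A.5.1.** If $t$ occurs in a clean stream, then $Z(t)$ is the state of a plain tree.

*Proof.* For a plain tree $t$ and $Q\subseteq\Pi$, put
$$\partial_Qt=\bigcup_{p\in Q}{\downarrow}\big(({\downarrow}t)(p)\big).$$
Thus $\partial_\emptyset t=\emptyset$ and $\partial_\Pi t={\downarrow}t$. By Lem. A.2.1(a), each $(\partial_Qt)(p)$ is a leaf or equals $t\cdot\pi$ with $|\pi|\le2n$. Choose the first such word in length-lexicographic order. Call $p$ *active* for $(t,Q)$ if $(\partial_Qt)(p)\neq({\downarrow}t)(p)$.

These data are determined by the order among the trees $t\cdot\pi$ with $|\pi|\le2n$. By Lem. A.2.1(b) and Cor. A.3.2, they are determined by $\Lambda(t)$. They therefore make sense for any tree $t$ whose $\Lambda$-state is that of a plain tree. By (C2) and (C3), this includes all trees of a clean stream. Let $t[Q,p]$ be the leaf $p$ or the tree $t\cdot\pi$ specified in this way.

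We prove the following claim by induction along the stream. *For every $Q$, some sequence of quotient events, involving only active colors, takes the state tuple $(Z(t[Q,p]))_p$ to $(Z(t[\Pi,p]))_p$.* The case $Q=\emptyset$ proves the lemma.

The claim is trivial for leaves. Let $t=x^+$ be produced by a clean edge event. Append the corresponding event $e$ to the quotient stream of (C3); it is a loop if $q=r$. It produces trees $x^+_*,y^+_*$ with the same $\Lambda$-states as $x^+,y^+$.

For $s\in\{x,y,x^+,y^+\}$ and $|\pi|\le2n$, define $\sigma(s_*\cdot\pi)=Z(s\cdot\pi)$, and put $\sigma(p)=Z(p)$ on leaves. This is well defined by (C4), since equal trees have the same color and label. Write $\sigma(J)=(\sigma(J(p)))_p$. We must lead $\sigma(\partial_Qx_*^+)$ to $\sigma({\downarrow}x_*^+)$.

If $Q$ contains $q$ or $r$, the two ideals coincide. Otherwise, put
$$E={\downarrow}x_*\cup{\downarrow}y_*,\qquad J_0=\partial_Qx_*^+=\bigcup_{p\in Q}{\downarrow}E(p),\qquad J_1=J_0\cup{\downarrow}x_* .$$
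Call an ideal *generated in $E$* if it is a union of ideals ${\downarrow}E(p)$. Equivalently, each of its maximal events is the last event in $E$ of one of its participants. Both $J_0$ and $J_1$ are generated in $E$, since $x_*=E(q)$.

If $J$ is generated in $E$ and $K\subseteq E$ is an ideal, then $J\cap K$ is generated in $K$. To see this, let $e'$ be maximal in $J\cap K$. If $e'$ is maximal in $J$, it is the last event of a participant in $E$, hence in $K$. Otherwise, $J$ contains the next event of a participant of $e'$. That event is not in $K$, so $e'$ is again the last event of this participant in $K$.

It follows that $J_0\cap{\downarrow}x_*=\partial_{Q'}x_*$ and $J_1\cap{\downarrow}y_*=\partial_{Q''}y_*$ for some $Q',Q''$. The active colors for $(x,Q')$ are exactly those with $J_0(p)\ne J_1(p)$. For them, $J_0(p)=(\partial_{Q'}x_*)(p)$ and $J_1(p)=({\downarrow}x_*)(p)$. So the sequence for $(x,Q')$ leads $\sigma(J_0)$ to $\sigma(J_1)$. Likewise, the sequence for $(y,Q'')$ leads $\sigma(J_1)$ to $\sigma(E)$. Finally, $e$ leads $\sigma(E)$ to $\sigma({\downarrow}x_*^+)$. Only active colors for $(x^+,Q)$ were used. For a node event, omit $y$. ∎

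**Step 3: Clean confusions are harmless.**

**Lemma A.5.2.** For every clean stream $w$ on $G$, there is a loop-free wiring $H$ such that

(i) the final trees of $w$ fit $H$ modulo $Z^{[2L]}$, and

(ii) every $H$-stream with the same $B$-states as $w$ is $\equiv$-equivalent to $w$.

*Proof.* For the empty stream, take the empty wiring. Let $H$ work for $w$, and let $we$ be clean. We first find a loop-free wiring $H'$ that allows $e$ and that the trees of $w$ still fit.

If $H$ allows $e$, put $H'=H$. Otherwise, let $e$ join nodes $u,v$ of colors $q,r$. By (C1), the pointers $\mathbf T_u\cdot r$ and $\mathbf T_v\cdot q$ are both undefined or both defined.

- If they are undefined, delete any edge from $u$ to color $r$ and from $v$ to color $q$, and add $uv$. The former neighbors have undefined pointers along the deleted edges as well.
- If they are defined, then $u,v$ have neighbors $u',v'$ of colors $r,q$, and $u'\neq v'$. Replace $uu',vv'$ by $uv,u'v'$. The equations of Def. 4.2.1 for the pairs $(u',u)$, $(u,v)$ and $(v,v')$ show that $u',v'$ agree.

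By Lem. A.5.1, we may apply (M) to the final trees of $w$. The trees $\theta(\mathbf T_v(w))$ fit both $H$ and $H'$ exactly. By Lem. 4.2.3, they are the final trees of an $H$-stream $\hat w$ and of an $H'$-stream $\hat w'$. We have $w\equiv\hat w$ by (ii), and $\hat w\equiv\hat w'$ because their trees coincide.

Hence $we\equiv\hat w'e$. The latter is an $H'$-stream with the same $B$-states as $we$, so (Z) gives (ii) for $we$ and $H'$. Property (i) holds because the two trees produced by an edge event agree exactly, and all other pointers are unchanged. ∎

**Lemma A.5.3.** Let $w,w'$ be clean streams on $G,G'\in\mathcal G$. Recolor their nodes by their final $C$-states, and run streams $z,z'$ on these recolored start graphs. If $v$ and $v'$ obtain the same tree, then $f(G,wz,v)=f(G',w'z',v')$.

*Proof.* Apply (M) once to the at most $2N$ final states of $w$ and $w'$ together. By Lem. A.5.2 and Lem. 4.2.3, there are streams $\hat w\equiv w$ and $\hat w'\equiv w'$ whose final trees are the images under $\theta$. The trees $\mathbf T_v(\hat wz)$ and $\mathbf T_{v'}(\hat w'z')$ arise from the same tree by the same substitution of leaves. So they are equal, and Def. 4.1.2 applies. ∎

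**Step 4: A failed check splits a color.**

**Lemma A.5.4.** Let $w$ be clean, and suppose that nodes of the same color have the same $C$-state after $w$. Then every next event is clean, unless it is a directed event between nodes of the same color.

*Proof.* For each color $p$, let $t_p$ be the final tree of a node of that color, or the leaf $p$ if there is none. Cleanness depends only on $C$-states, so we may assume that the inputs are $x=t_q$ and $y=t_r$.

Any two trees $t_p,t_{p'}$ agree modulo $Z^{[2L]}$. This is trivial if $t_p\cdot p'$ and $t_{p'}\cdot p$ are both undefined. If, say, $t_p\cdot p'$ is defined, Lem. A.5.2(i) provides an agreeing neighbor, and this neighbor has the $C$-state of $t_{p'}$. This proves (C1). Condition (C2) holds by assumption.

Apply (M) to the $t_p$ of the colors that are present, and keep the leaves for the other colors. The resulting plain trees fit the complete wiring on $\Pi$, with all loops, exactly. Lem. 4.2.3 gives (C3).

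The $t_p$ are $Z$-coherent, because the events of $w$ satisfy (C1). By Lem. A.3.1, every tree $x\cdot\pi$ or $y\cdot\pi$ of color $p$ with $|\pi|\leq 2n$ has its state in $Z(S(t_p))$, where the label determines the state. The only other trees in (C4) are $x^+$ and $y^+$. Their labels lie outside $\ell(S(t_q))$ and $\ell(S(t_r))$, respectively, and $x^+=y^+$ if $q=r$. This proves (C4). For a node event, omit $y$. ∎

**Step 5: The induction.** We prove the theorem for all finite color sets by induction on the *defect* $\max_{G\in\mathcal G}(|V|-|\alpha(V)|)$.

Define a new domain $\mathcal G'$ as follows. Take $G\in\mathcal G$, a clean stream $w$, and an event $e$ that is not clean after $w$. Give the participants of $e$ their tags in $e$, and give all other nodes arbitrary tags. Include the start graph $(V,\beta)$ with
$$\beta(v)=\big(C(\mathbf T_v(w)),\ \text{tag of }v\big).$$
The coloring $\beta$ refines $\alpha$, and the refinement is strict by Lem. A.5.4. So $\mathcal G'$ is empty or has smaller defect. In particular, it is empty if the defect of $\mathcal G$ is zero.

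Put $f'((V,\beta),z,v)=f(G,wz,v)$. By Lem. A.5.3, this is well defined and preserves the unfolding equivalence. It is finite-state, since we can start the machine for $f$ in its state after $w$. By induction, an automaton $A'$ with a readout realizes $f'$. If $\mathcal G'$ is empty, choose $A'$ arbitrarily.

The memory of the required EGNN is either a $C$-state or an $A'$-state. Initially, it is the $C$-state of the leaf. If all participants of an event hold $C$-states and the event is clean, they update according to $C$. Otherwise, each participant that still holds a $C$-state $c$ replaces it by the initial $A'$-state of the color formed by $c$ and its tag in this event. The event is then processed by $A'$.

In any stream, the events processed by $C$ form an ideal. Reorder the stream as $wz$, where $w$ lists this ideal. This changes neither the memories nor the values of $f$, and $w$ is clean.

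A node that does not take part in $z$ holds $C(\mathbf T_v(w))$. Its value is $f(G,wz,v)=f(G,w,v)$. This value is determined by the memory, by Lem. A.5.3 with empty continuations.

If $z$ is nonempty, its first event is not clean after $w$. Tag each node by its first event in $z$, or by *none* if it has no such event. The resulting $(V,\beta)$ belongs to $\mathcal G'$. Each node that takes part in $z$ holds the state of $A'$ after $z$ on $(V,\beta)$, from which the readout returns $f'((V,\beta),z,v)=f(G,wz,v)$. ∎

### A.6 Proof of Thm. 5.2.1

Choose a finite-state system $g$ with $\|f-g\|\le\varepsilon/3$. Replace the attributes by finitely many representatives for $g$, as in A.5. This leaves $g$ unchanged and changes $f$ by at most $2\varepsilon/3$. It remains to approximate $f$ within $\varepsilon/3$ over finite attribute sets.

**Good streams.** In an infinite stream, let $h_v$ be the chain of all trees that $v$ ever holds. For $K\ge1$, let $\beta(v)$ be the largest tree in $h_v$ of size at most $K$. Call the stream *good* if $\beta(u)=\beta(v)$ implies $h_u=h_v$. There are finitely many pairs of nodes, so every stream is good for all large $K$. Fix $K$ such that good streams have probability at least $1-\lambda$. Let $\Pi_K$ be the finite set of trees of size at most $K$.

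The two trees produced by an edge event have the same size. So the events that produce trees in $\Pi_K$ form a finite ideal $w_0$.

In a good stream, identify any two of the remaining events that produce the same trees, and list the classes by increasing tree size. This is a quotient stream $W$ over $\Pi_K$, in which the color $\beta(v)$ runs through the rest of $h_v$. An event between two nodes with the same $\beta$ becomes a loop, since its outputs have the same size and lie in the same chain.

For each pair of colors that meet in $W$, take the actual events in the class of their first meeting. Every node of these colors takes part in exactly one of them. Together, these events define a loop-free wiring $H$ of $(V,\beta)$.

**A canonical stream.** A *frame* is a tuple $(G,w_0,H,v)$, where $w_0$ is a stream on $G\in\mathcal G$ with final trees $\beta(u)\in\Pi_K$, $H$ is a loop-free wiring of $(V,\beta)$, and $v\in V$. There are finitely many frames, and we fix an order on them.

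A quotient stream $U$ *lifts* to a frame if two conditions hold. First, its participants all occur as values of $\beta$. Second, whenever $p$ and $r$ meet in $U$, every node of either color has an $H$-neighbor of the other. The lift replaces each event by its copies on all corresponding nodes or edges of $H$. It gives each node $u$ the tree that $\beta(u)$ has in $U$.

For a finite quotient stream $U$ and $p\in\Pi_K$, let $U_p$ be the lexicographically least reordering of the causal past of $p$. Take the first frame with $\beta(v)=p$ to which $U_p$ lifts, and put
$$g_1(U,p)=g\big(G,\ w_0\,\mathrm{lift}(U_p),\ v\big).$$
If there is no such frame, put $g_1(U,p)=0$.

A finite machine computes this value from the word $U_p$, because liftability depends only on the set of events that occur. By Thm. 3.5, a finite machine also computes it from any reordering of $U_p$. The causal past of $p$ is selected from $U$ by a finite-state scan from right to left. Hence the level sets of $g_1(\cdot,p)$ are regular, and $g_1$ is finite-state.

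Regard loops as node events. Since the nodes of $\Pi_K$ have distinct colors, the tree of $p$ determines its causal past up to reordering. So $g_1$ preserves the unfolding equivalence, and Thm. 5.1.1 gives a finite-memory EGNN $\varphi_1$ for it.

**The network.** A node stores its tree as long as the size is at most $K$, and outputs the exact value of $f$. Afterwards, it keeps $\beta(v)$ and runs $\varphi_1$ from the color $\beta(v)$, treating a meeting with the same color as a loop.

On a good stream, the node then outputs $g_1(U,\beta(v))$ for a prefix $U$ of $W$. A suitable frame exists, namely the one constructed from the stream itself. Whichever frame is chosen, its node ends with the same unfolding tree as $v$, and therefore with the same value of $f$. The output is the value of $g$ at that node, so the error is at most $\varepsilon/3$ at all times. ∎

### A.7 Proof of Thm. 5.3.1

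Take two nodes $u,v$ of different colors, node events with attributes $0$ and $1$, and one undirected edge event. At each edge event, both nodes output the parity of the number of times, since the previous edge event, that $(u,1)$ was immediately followed by $(v,1)$. They keep this output until the next edge event, and the initial output is $0$.

Three bits suffice for an observer: the running parity, whether the last event was $(u,1)$, and the current output. The output is a function of the clocked tree, which contains all events up to the last edge event with their timestamps.

Consider the block
$$(u,x_1)(v,y_1)\dots(u,x_T)(v,y_T),$$
followed by an edge event, with independent uniform $x,y\in\{0,1\}^T$. The correct output is $\langle x,y\rangle \bmod 2$. We use the standard discrepancy bound for this function [25].

The memory of $u$ before the edge event partitions the vectors $x$ into at most $2^b$ sets $X_i$. The output of $v$ depends only on $i$ and $y$. If it is correct after rounding with probability $\frac12+\frac\gamma2$, then Cauchy–Schwarz and Parseval's identity give
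$$\gamma\le4^{-T}\sum_i\sum_y\Big|\sum_{x\in X_i}(-1)^{\langle x,y\rangle}\Big|\le2^{-T}\sum_i|X_i|^{1/2}\le2^{(b-T)/2}.$$
This proves the first statement.

For the second, concatenate independent blocks with $T=1,2,\dots$. The bound holds conditionally on all earlier blocks. Each block with $T\ge b+2$ is therefore answered correctly with conditional probability at most $3/4$, and an error occurs almost surely. ∎
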